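\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{\mathrm{CC}}
\newcommand{\sac}{\mathrm{SC}}
\newcommand{\seq}{\mathrm{S}}
\newcommand{\full}{\mathrm{F}}
\newcommand{\hl}{\mathcal{HL}}

\title{Local Privacy and Communication: A Direct Proof\\ of the Equivalence and the Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

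\begin{document}
\maketitle

\begin{abstract}
Joseph, Mao, and Roth showed that the sample complexity of solving a two-party problem under sequentially interactive $\eps$-local privacy is about $1/\eps^2$ times its communication complexity. Their proof passes through noisy channels and uses three earlier simulation theorems. We give a short proof that uses none of them. Its main step is an exact two-party rejection sampler whose cost is bounded by a fourth moment. We also give a self-contained proof of their exponential separation between sequential and full interactivity, improving the lower bound for the hidden layers problem from $\Omega(2^k/\eps^2)$ to $\Omega(2^{4k}/\eps^2)$. Both proofs need only the inequalities of Markov, Jensen, and Hoeffding.
\end{abstract}

\section{Introduction}
\emph{Differential privacy}~\cite{DMNS06} limits how much one person's data can affect the outcome of a computation. In the \emph{local} model~\cite{KLNRS11}, users keep their data and publish randomized messages, and the limit applies to the entire public conversation. A protocol is \emph{sequentially interactive}~\cite{DJW13} if each user speaks once, possibly in response to earlier messages. It is \emph{fully interactive} if users may speak any number of times.

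Joseph, Mao, and Roth~\cite{JMR20} related the sequential model to two-party communication. Take a problem in which Alice holds $x$ and Bob holds $y$, and give each user one of $x$ and $y$ at random. Their main theorem says that a bit of communication is worth $\Theta(1/\eps^2)$ such users. They deduced that full interactivity can save exponentially many users.

Most of the work in their proof is done by earlier theorems. To turn users into bits, they shorten each message to one bit~\cite{BS15}, emulate these bits on a binary symmetric channel, and apply the channel simulation of Braverman and Mao~\cite{BM15}. To turn bits into users, they apply interactive coding based on tree codes~\cite{S96,BR14}. The separation also needs the lower bound with which Ganor, Kol, and Raz~\cite{GKR16} separated communication from external information. We show that all four ingredients can be avoided.

\subsection{Our Contributions}
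Our main contribution is a direct proof of the equivalence. Write $\cc_\gamma$ for communication complexity with error $\gamma$, and $\sac^{\eps,\seq}_\gamma$ for the corresponding sequentially interactive sample complexity.

\begin{theorem}[Informal version of Theorem~\ref{thm:eq}]
For every relation $\R$, every $\eps=O(1)$, every error $\gamma$, and every constant $\eta>0$ with $\gamma+\eta<1$,
\[
\sac^{\eps,\seq}_{\gamma}(\R)=\Omega\left(\tfrac{1}{\eps^2}\cdot\cc_{\gamma+\eta}(\R)\right)
\qquad\text{and}\qquad
\sac^{\eps,\seq}_{\gamma+\eta}(\R)=O\left(\tfrac{1}{\eps^2}\cdot\cc_{\gamma}(\R)\right).
\]
\end{theorem}

In~\cite{JMR20} the two directions are written together as $\sac^{\eps,\seq}_\gamma=\Theta(\cc_{\gamma+\eta}/\eps^2)$. Our lower bound is identical to theirs, and we recover their formula verbatim for functions when $\gamma+\eta<1/2$. For general relations, the upper bound needs the extra error on the side of the private protocol, as above. Without it the bound is false (Appendix~\ref{app:slack}).

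The hard direction is to simulate $1/\eps^2$ users with $O(1)$ bits. Relative to a public distribution, their messages have a density $\alpha\beta$, where Alice knows $\alpha$ and Bob knows $\beta$. Rejection sampling looks for a random point inside the rectangle $[0,\alpha]\times[0,\beta]$. Neither player can recognize such a point alone, and there are too many points to discuss them all. But the rectangle is covered by two squares,
\[
[0,\alpha]\times[0,\beta]\ \subseteq\ [0,\alpha]^2\cup[0,\beta]^2,
\]
and each square is known to one player. This lets the players narrow the search to $O(1)$ points in expectation.

We then prove the separation without importing a communication lower bound.

\begin{theorem}[Informal version of Corollary~\ref{cor:lb} and Theorem~\ref{thm:ub}]
For $\eps=O(1)$, solving the hidden layers problem $\hl(k)$ with constant probability takes $\Omega(2^{4k}/\eps^2)$ users under sequential interactivity, but only $O(k/\eps^2)$ users under full interactivity.
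\end{theorem}

The lower bound in~\cite{JMR20} is $\Omega(2^k/\eps^2)$. The upper bound is theirs, and we include it for completeness. They also prove a round hierarchy by a separate reduction, which we do not revisit.

\subsection{Related Work}
The closest work is that of Braverman and Mao~\cite{BM15}, whose theorem is the core of the only earlier proof of the equivalence that we know. We take from them the division into blocks of length $1/\eps^2$. Sampling a block publicly and correcting it by rejection goes back to Barak et al.~\cite{BBCR10}. The difficulty in this approach is the rare transcripts with very large likelihood ratio. Braverman and Mao handle these by induction on the noise rate, using separate samplers for transcripts with few and many errors and a recursive protocol to tell the two apart. Lemma~\ref{lem:sample} replaces all of this.

Candidates with one threshold per player appear in Braverman~\cite{B15} and Kerenidis et al.~\cite{KLLRX12}. Batching candidates and ordering them by threshold are familiar from one-sender simulation~\cite{BR11,LE18}. The part of Lemma~\ref{lem:sample} that we have not seen elsewhere is the covering by squares and its analysis. Running a randomizer on a default input to get a public proposal is due to~\cite{KLNRS11,BS15}, and our moment estimate is a standard composition bound~\cite{BS16}. For the converse we use the known technique of backtracking on a tree~\cite{FRPU94,S96}, which needs no tree codes when there is feedback~\cite{EGH15}. A public transcript provides that feedback.

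The hidden layers problem is due to Braverman~\cite{B13} and was analyzed in~\cite{GKR16}. Rao and Sinha~\cite{RS18} simplified the lower bound for a related problem. Our argument is short because a private protocol must announce its answer publicly, a requirement whose effect on information cost was studied by Ben-Sasson and Maor~\cite{BSM15}. We use it to reduce to finding a common element of two independent random sets. Lower bounds for that task are known~\cite{BFM18,HMWYZ25}, and we give a short proof of the one we need.

\subsection{Organization}
Section~\ref{sec:prelims} fixes the models. Section~\ref{sec:eq} contains the whole proof of the equivalence, and Section~\ref{sec:sep} proves the separation. Section~\ref{sec:disc} lists two open questions.

\section{Preliminaries}
\label{sec:prelims}
Throughout, $\R\subseteq\X\times\Y\times\Z$ is a relation on finite sets. We assume $0<\eps\le\eps_0$ for an arbitrary constant $\eps_0$, on which hidden constants may depend. As in the reductions of~\cite{JMR20}, users can tell Alice inputs from Bob inputs, so $\X\cap\Y=\emptyset$. Also as there, all protocols have public coins, and the output is a function of those coins and the transcript.

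\subsection{Two-party Setting}
\begin{definition}
Alice holds $x\in\X$, Bob holds $y\in\Y$, and they exchange bits to produce $z\in\Z$. A protocol has \emph{error} $\gamma$ if $\P[(x,y,z)\notin\R]\le\gamma$ for every $(x,y)$. The \emph{communication complexity} $\cc_\gamma(\R)$ is the least worst-case number of bits sent by such a protocol.
\end{definition}

\subsection{Differential Privacy}
In a local protocol, an analyst repeatedly chooses a user and a randomizer, based on the transcript so far. That user applies the randomizer to their datum and publishes the result.

\begin{definition}
A protocol is \emph{$\eps$-locally private} if changing one user's datum changes the probability of any set of transcripts (public coins included) by a factor of at most $e^\eps$. It is \emph{sequentially interactive} if no user is chosen twice. \emph{Fully interactive} protocols have no such restriction.
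\end{definition}

Fix the public coins of a sequentially interactive protocol. Let $Q_i(t_i\mid d,t_{<i})$ be the probability that the $i$th speaker, holding $d$, sends $t_i$ after the messages $t_{<i}$. The probability of a transcript is the product of these factors, and each datum enters only one of them. Privacy therefore says that, along every possible transcript and for all data $d,d'$,
\begin{equation}
\label{eq:priv}
Q_i(t_i\mid d,t_{<i})\le e^\eps\, Q_i(t_i\mid d',t_{<i}).
\end{equation}
We use discrete notation for messages. For general message spaces, read ratios of probabilities as densities.

\subsection{Multi-party Setting}
\begin{definition}
In the multi-party version of $\R$, each user independently holds $x$ or $y$, with probability $1/2$ each. The \emph{sample complexity} $\sac^{\eps,\seq}_\gamma(\R)$ is the least worst-case number of users in a sequentially interactive $\eps$-locally private protocol with error $\gamma$. We define $\sac^{\eps,\full}_\gamma(\R)$ in the same way for fully interactive protocols.
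\end{definition}

\section{Direct Reductions: The Equivalence}
\label{sec:eq}
We first build the sampler (Section~\ref{subsec:sample}) and use it to turn users into bits (Section~\ref{subsec:tobits}). We then turn bits into users (Section~\ref{subsec:tousers}) and combine the two directions (Section~\ref{subsec:eq}).

\subsection{Two-party Rejection Sampling}
\label{subsec:sample}
The point of the following lemma is that the cost does not depend on $M$.

\begin{lemma}
\label{lem:sample}
Let a distribution $\mu$ on a set $T$ and a positive integer $M$ be public. Suppose Alice knows $\alpha\colon T\to[0,M]$, Bob knows $\beta\colon T\to[0,M]$, and $\E_\mu[\alpha\beta]=1$. Then they can output an exact sample from the distribution $\mu(t)\alpha(t)\beta(t)$ using at most $16\,\E_\mu[\alpha^4+\beta^4]$ bits in expectation.
\end{lemma}
\begin{proof}
The public coins provide a sequence of \emph{candidates} $(t_i,u_i,v_i)$, where $t_i\sim\mu$ and $u_i,v_i$ are uniform in $[0,M]$, all independent. Candidate $i$ is \emph{good} if it passes Alice's test $u_i\le\alpha(t_i)$ and Bob's test $v_i\le\beta(t_i)$. Since
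\[
\P[t_i=t\text{ and $i$ is good}]=\mu(t)\alpha(t)\beta(t)/M^2,
\]
it suffices to output $t_i$ for the least good $i$. The players look for it in consecutive batches of $M^2$ candidates. A batch contains a good candidate with probability $1-(1-M^{-2})^{M^2}\ge 1-1/e>5/8$.

Call $h_i=\max(u_i,v_i)$ the \emph{height} of candidate $i$. Alice \emph{marks} $i$ if $h_i\le\alpha(t_i)$, and Bob marks $i$ if $h_i\le\beta(t_i)$. Every good candidate is marked: by Alice if $h_i=u_i$, and by Bob if $h_i=v_i$. The players list the batch by increasing height and proceed as follows.
\begin{enumerate}
\item Each announces in unary the last position in the list that they marked, or $0$ if there is none. Let $L$ be the larger number.
\item Each sends the results of their test on the first $L$ candidates in the list.
\end{enumerate}
This reveals all good candidates in the batch and costs at most $4L+2$ bits.

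To bound $L$, put $w=\max(\alpha,\beta)$. If candidate $j$ is among the first $L$, then $h_j\le h_i\le w(t_i)$ for some $i$ in the batch. So $L$ is at most the number of pairs $(i,j)$ with $h_i,h_j\le w(t_i)$. The heights are independent of each other and of the $t_i$, and $\P[h_i\le s]=s^2/M^2$ for $s\in[0,M]$. Counting the pairs with $i=j$ and with $i\ne j$ separately gives
\[
\E[L]\ \le\ M^2\cdot\frac{\E_\mu[w^2]}{M^2}+M^4\cdot\frac{\E_\mu[w^4]}{M^4}\ =\ \E_\mu[w^2]+\E_\mu[w^4].
\]
Because $1=\E_\mu[\alpha\beta]\le\E_\mu[w^2]\le\E_\mu[w^2]^2\le\E_\mu[w^4]$, a batch costs at most $10\,\E_\mu[w^4]$ bits in expectation. Whether a batch is reached is independent of its contents, and at most $8/5$ batches are reached in expectation. The total is at most $16\,\E_\mu[w^4]\le16\,\E_\mu[\alpha^4+\beta^4]$.
\end{proof}

\subsection{From Users to Bits}
\label{subsec:tobits}
\begin{lemma}
\label{lem:tobits}
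Let $\A$ be a sequentially interactive $\eps$-locally private protocol with at most $n$ users, and let $\eta\in(0,1)$. On every input pair, Alice and Bob can sample the output of $\A$
\begin{enumerate}
\item[(i)] exactly, using $O(1+\eps^2n)$ bits in expectation;
\item[(ii)] within total variation distance $\eta$, using $O(\eps^2n/\eta^3)$ bits in the worst case.
\end{enumerate}
\end{lemma}
\begin{proof}
Pad $\A$ with empty messages so that exactly $n$ users speak. The players publicly draw the coins of $\A$, together with $n$ fair coins that decide whether the $i$th speaker's datum $d_i$ is $x$ or $y$. Every speaker is new, so this gives the data the correct distribution. Condition on all these coins.

Fix a default datum $d_0$, and let $\mu$ be the distribution of the transcript when every user holds $d_0$. The true transcript has density $\prod_i r_i$ with respect to $\mu$, where
\[
r_i=\frac{Q_i(t_i\mid d_i,t_{<i})}{Q_i(t_i\mid d_0,t_{<i})}.
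\]
By~\eqref{eq:priv}, $\E_\mu[r_i\mid t_{<i}]=1$ and $|r_i-1|\le\rho$, where $\rho=e^\eps-1=O(\eps)$. When we expand $(1+(r_i-1))^4$, the linear term has mean zero, so
\[
\E_\mu[r_i^4\mid t_{<i}]\le 1+6\rho^2+4\rho^3+\rho^4\le e^{\kappa\eps^2}
\]
for a constant $\kappa=\kappa(\eps_0)$. Averaging over the messages from last to first gives
\begin{equation}
\label{eq:moment}
\E_\mu\Big[\prod_{i\in S}r_i^4\ \Big|\ t_{\le j}\Big]\le e^{\kappa\eps^2|S|}
\qquad\text{for all $j\ge0$ and } S\subseteq\{j+1,\dots,n\}.
\end{equation}

\underline{Part (i)}: Generate the transcript in blocks of $m=\lceil1/\eps^2\rceil$ messages, the last possibly shorter. For each block, apply Lemma~\ref{lem:sample} to the distribution of the block under $\mu$ given the earlier messages. Take $\alpha$ to be the product of the block's $r_i$ over speakers holding $x$, take $\beta$ to be the product over speakers holding $y$, and take $M=\lceil e^{\eps m}\rceil$. Then $\alpha\beta$ is the true conditional density of the block, so the simulation is exact. By~\eqref{eq:moment}, a block costs at most $32e^{\kappa\eps^2m}=O(1)$ bits in expectation. There are at most $1+\eps^2n$ blocks.

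\underline{Part (ii)}: By Markov's inequality, stopping the simulation after $O((1+\eps^2n)/\eta)$ bits affects it with probability at most $\eta$. If $\kappa\eps^2n\ge\ln(1+\eta^2)$, this number of bits is $O(\eps^2n/\eta^3)$. Otherwise the players sample from $\mu$ and send nothing. Writing $r=\prod_i r_i$, the total variation distance is then at most
\[
\E_\mu|r-1|\le\sqrt{\E_\mu[r^2]-1}\le\sqrt{e^{\kappa\eps^2n}-1}\le\eta,
\]
by Jensen's inequality and~\eqref{eq:moment}.
\end{proof}

Taking $\mu$ uniform and $r_i=1\pm2\eps$ in part (i) also proves the noisy channel simulation theorem of~\cite{BM15}.

\subsection{From Bits to Users}
\label{subsec:tousers}
The analyst can put a yes-or-no question $\phi\colon\X\cup\Y\to\{0,1\}$ to $m$ users by randomized response. A user holding $d$ publishes $\phi(d)$ with probability $\frac{e^\eps}{e^\eps+1}$ and its complement otherwise. Let $\tau=\frac{e^\eps-1}{e^\eps+1}=\Theta(\eps)$. The analyst concludes ``yes'' if the average response exceeds $\frac1{e^\eps+1}+\frac\tau4$. We call this an \emph{$\eps$-poll}.

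\begin{claim}
\label{claim:poll}
An $\eps$-poll of $m$ users returns $\phi(x)\vee\phi(y)$ except with probability at most $e^{-m\tau^2/8}$.
\end{claim}
\begin{proof}
The responses are independent bits with mean $\frac1{e^\eps+1}+\frac\tau2(\phi(x)+\phi(y))$. This mean is on the correct side of the threshold by at least $\tau/4$. Apply Hoeffding's inequality.
\end{proof}

Making every poll correct would cost a logarithmic factor, so the analyst instead undoes mistakes as they are noticed.

\begin{lemma}
\label{lem:tousers}
Let $\eta\in(0,1)$. The output of a two-party protocol with $C\ge1$ bits can be reproduced, except with probability at most $\eta^C$, by a sequentially interactive $\eps$-locally private protocol with $O(C\log(2/\eta)/\eps^2)$ users.
\end{lemma}
\begin{proof}
Draw all coins of the two-party protocol publicly, and pad it with zeros to exactly $2C$ bits. Its transcript $\pi$ on $(x,y)$ is then a leaf of the binary tree of depth $2C$. The analyst keeps a string $s$, initially empty, and takes $2C$ steps. Each step consists of two polls, each of new users:
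\begin{enumerate}
\item ``Is there a position in $s$ where your player speaks and would have sent the other bit?''
\item ``Does your player speak next after $s$, and send $1$?''
\end{enumerate}
If the first poll returns yes, the analyst deletes the last bit of $s$, if any. Otherwise the analyst appends the result of the second poll. Every user gives one randomized response, so the protocol is sequentially interactive and $\eps$-locally private.

Call a step \emph{faulty} if either poll is wrong. The correct result of the first poll is yes exactly when $s$ is not a prefix of $\pi$. Hence a step that is not faulty moves $s$ one edge closer to $\pi$ in the tree, while a faulty step moves it at most one edge away. If $F$ steps are faulty, the final distance is at most $2C-(2C-F)+F=2F$. So if $F<C/2$, the final $s$ agrees with $\pi$ on the first $C$ bits, which determine the output.

By Claim~\ref{claim:poll}, with $O(\log(2/\eta)/\eps^2)$ users per poll, each step is faulty with probability at most $\eta^2/16$ given the past. A union bound over sets of steps gives $\P[F\ge C/2]\le2^{2C}(\eta^2/16)^{C/2}=\eta^C$.
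\end{proof}

\subsection{Equivalence}
\label{subsec:eq}
\begin{theorem}
\label{thm:eq}
Let $\R$ be any relation, let $0<\eps\le\eps_0$, and let $\gamma,\eta>0$ with $\gamma+\eta<1$. Then
\[
\cc_{\gamma+\eta}(\R)=O\left(\frac{\eps^2}{\eta^3}\cdot\sac^{\eps,\seq}_\gamma(\R)\right)
\qquad\text{and}\qquad
\sac^{\eps,\seq}_{\gamma+\eta}(\R)=O\left(\frac{\log(2/\eta)}{\eps^2}\cdot\cc_\gamma(\R)\right).
\]
If $\R$ is a total or partial function and $\gamma,\eta$ are constants with $\gamma+\eta<1/2$, then $\sac^{\eps,\seq}_\gamma(\R)=\Theta(\cc_{\gamma+\eta}(\R)/\eps^2)$.
\end{theorem}
\begin{proof}
The first bound is Lemma~\ref{lem:tobits}(ii). The second is Lemma~\ref{lem:tousers}, since a protocol with no communication needs no users. For a function, taking the majority of $O(1)$ runs gives $\cc_{\gamma/2}(\R)=O(\cc_{\gamma+\eta}(\R))$. Now apply the second bound with both error parameters equal to $\gamma/2$.
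\end{proof}

\section{Separating Sequential and Full Interactivity}
\label{sec:sep}
We now prove a communication lower bound for the hidden layers problem, transfer it with Theorem~\ref{thm:eq}, and compare it with the fully interactive protocol of~\cite{JMR20}.

\subsection{Hidden Layers Problem $\hl$}
Let $q=2^{4k}$ and $D=2^{q^22^{q^2}}$. These are the parameters of~\cite{GKR16,JMR20}, although any even $D\ge2^q$ would do here. Identify the vertices of the $q$-ary tree of depth $D$ with strings over $[q]$. In the problem $\hl(k)$, Alice holds an even layer $0\le a<D$ and a function $f\colon[q]^a\to[q]$. Bob holds an odd layer $0<b<D$ and a function $g\colon[q]^b\to[q]$. They must output a leaf $z\in[q]^D$ with
\[
z_{a+1}=f(z_{\le a})\qquad\text{and}\qquad z_{b+1}=g(z_{\le b}).
\]

\subsection{Sequentially Interactive Lower Bound for $\hl$}
We start with the task of finding a common element of two random sets.

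\begin{lemma}
\label{lem:intersect}
Suppose Alice and Bob have independent inputs, which determine subsets $A$ and $B$, respectively, of a finite set $V$. Suppose each subset contains each element independently with probability $p>0$. Then a deterministic $c$-bit protocol outputs an element of $A\cap B$ with probability at most $16p(c+2)$.
\end{lemma}
\begin{proof}
We may assume $4p<1$. Append two bits in which the players say whether the output lies in their sets. The inputs consistent with a transcript prefix $s$ form a rectangle. So the inputs remain independent given $s$, and each bit changes at most one of $\P[v\in A\mid s]$ and $\P[v\in B\mid s]$. Both start at $p$. Say that Alice \emph{exposes} $v$ if the former is the first to exceed $4p$, and that Bob exposes $v$ if the latter is. A correct output is always exposed, since both of its probabilities end at $1$.

Let $H$ be the set of elements that Alice exposes. At a prefix $s$ where she exposes $v$, we have $\P[v\in A\mid s]>4p\ge\P[v\in B\mid s]$. Summing over these $s$ and over $v$, and using independence given $s$, we get
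\begin{equation}
\label{eq:expose}
\E|H\cap A|\ge4p\,\E|H|\qquad\text{and}\qquad\E|H\cap A\cap B|\le4p\,\E|H\cap A|.
\end{equation}
Every fixed set $G$ satisfies $\E[2^{|G\cap A|}(1+p)^{-|G|}]=1$. The set $H$ is determined by the transcript, so it has at most $2^{c+2}$ possible values. Hence $\E[2^{|H\cap A|}(1+p)^{-|H|}]\le2^{c+2}$. By Jensen's inequality, $\log_2(1+p)\le2p$, and~\eqref{eq:expose},
\[
\E|H\cap A|\ \le\ c+2+2p\,\E|H|\ \le\ c+2+\tfrac12\E|H\cap A|.
\]
Thus $\E|H\cap A|\le2(c+2)$. By~\eqref{eq:expose} again, Alice exposes an element of $A\cap B$ with probability at most $8p(c+2)$. The same holds for Bob.
\end{proof}

Let $P$ be the input distribution in which $a$ is a uniform even layer, $b=a+1$, and $f$ and $g$ are independent uniform functions.

\begin{lemma}
\label{lem:hl}
A $c$-bit protocol solves $\hl(k)$ under $P$ with probability at most $(16c+33)/q$.
\end{lemma}
\begin{proof}
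We may assume $c\le q/2$ and, by averaging, that the protocol is deterministic. It then has at most $2^c$ possible outputs. Let $V_\ell$ be the set of their prefixes of length $\ell$. Since $1=|V_0|\le\dots\le|V_D|\le2^c$, fewer than $2^c$ of the $D/2$ choices of $a$ have $|V_a|<|V_{a+2}|$. These choices have total probability at most $2^{c+1}/D\le1/q$.

Condition on any other $a$. Each $v\in V_a$ has a unique extension $(v,i_v,j_v)\in V_{a+2}$. Define
\[
A=\{v\in V_a: f(v)=i_v\},\qquad B=\{v\in V_a: g(v,i_v)=j_v\}.
\]
The output $z$ is correct exactly when $z_{\le a}\in A\cap B$. By Lemma~\ref{lem:intersect} with $p=1/q$, this has probability at most $16(c+2)/q$.
\end{proof}

Applying Theorem~\ref{thm:eq} with $\eta=(1-\gamma)/2$ gives the sample complexity lower bound.

\begin{corollary}
\label{cor:lb}
For every constant $\gamma\in(0,1)$ and all large $k$, $\sac^{\eps,\seq}_\gamma(\hl(k))=\Omega(2^{4k}/\eps^2)$.
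\end{corollary}

Since Lemma~\ref{lem:tobits} holds for each input pair, the same bound applies to protocols with average error $\gamma$ under $P$.

\subsection{Fully Interactive Upper Bound for $\hl$}
\begin{theorem}[Joseph, Mao, and Roth~\cite{JMR20}]
\label{thm:ub}
For every constant $\gamma\in(0,1)$, $\sac^{\eps,\full}_\gamma(\hl(k))=O(k/\eps^2)$.
\end{theorem}
\begin{proof}
The analyst walks from the root to a leaf, using the same $n$ users throughout. At a vertex $v$, for each $j\in[q]$, the analyst runs an $(\eps/2)$-poll with the question ``Is $v$ in your layer, and does your function map it to $j$?'' The walk moves to the first child whose poll returns yes, or to child $1$ if there is none.

Along any fixed transcript, each datum has truthful answer yes to exactly one question. Changing a user's datum therefore changes at most two factors in the probability of the transcript, each by a factor of at most $e^{\eps/2}$. So the protocol is $\eps$-locally private.

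The leaf is correct if the $2q$ polls in layers $a$ and $b$ are correct. Whichever vertex is reached in layer $a$, the truthful answers for the correct child are yes exactly for the users holding $(a,f)$. For every other child they are all no. The same is true in layer $b$ with $(b,g)$. The noise in each poll is fresh, so Claim~\ref{claim:poll} applies to each of these polls. The error is at most $2qe^{-\Omega(\eps^2n)}$, which is below $\gamma$ for some $n=O(k/\eps^2)$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:disc}
The direct proofs leave two questions.
\begin{enumerate}
\item Our simulation sends $O(1)$ bits per block, but each player privately inspects $e^{\Theta(1/\eps)}$ candidates when $\eps$ is small. Is there an equally simple exact sampler that inspects only polynomially many?
\item Lemma~\ref{lem:hl} uses the fact that the output is public. It does not reprove the bound of~\cite{GKR16} for players who may consult their own inputs when naming the leaf. For such players our distribution $P$ is easy, because both know $a$. Does that bound have a comparably short proof?
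\end{enumerate}

\appendix
\section{Appendix: The Upper Bound Needs Extra Error}
\label{app:slack}
The following example shows that $\sac^{\eps,\seq}_\gamma=O(\cc_\gamma/\eps^2)$ fails for general relations. Since $\cc_{\gamma+\eta}\le\cc_\gamma$, so does $\sac^{\eps,\seq}_\gamma=O(\cc_{\gamma+\eta}/\eps^2)$. The example explains the form of Theorem~\ref{thm:eq} and is not used in any proof above.

\begin{claim}
Let $p$ be a fixed prime and $\gamma=1/p$. There are relations $\R_N$ with $\cc_\gamma(\R_N)\le1$ and $\sac^{\eps,\seq}_\gamma(\R_N)=\Omega(N/\eps)$ as $N\to\infty$.
\end{claim}
\begin{proof}
Alice holds a bit $\sigma$ and a vector $x\in\mathbb{F}_p^N$, and Bob holds $y\in\mathbb{F}_p^N$. An output $(z_0,z_1)\in\{0,1\}\times\mathbb{F}_p$ is correct if $z_0=\sigma$ and $z_1\ne\langle x,y\rangle$. Sending $\sigma$ and choosing $z_1$ at random has error $1/p$.

Now run a sequentially interactive $\eps$-locally private protocol with $n$ users on uniform inputs. Condition on the same coins as in Lemma~\ref{lem:tobits}. Given the inputs, the transcript has distribution $\mu(t)\alpha_{\sigma,x}(t)\beta_y(t)$, where $\alpha\beta\ge e^{-\eps n}$ and $\|\alpha\|_\infty\|\beta\|_\infty\le e^{\eps n}$. Under $\mu$ the transcript is independent of $\sigma$, so in the true protocol $\P[z_0\ne\sigma]\ge e^{-\eps n}/2$. With $\omega=e^{2\pi i/p}$,
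\[
\mathbf{1}[z_1\ne\langle x,y\rangle]=1-\frac1p-\frac1p\sum_{j=1}^{p-1}\omega^{j(\langle x,y\rangle-z_1)}.
\]
For $j\ne0$, the matrix $(\omega^{j\langle x,y\rangle})_{x,y}$ is $p^{N/2}$ times a unitary matrix. Hence, for each $t$ and $\sigma$,
\[
\left|\E_{x,y}\big[\alpha_{\sigma,x}(t)\beta_y(t)\omega^{j\langle x,y\rangle}\big]\right|\le e^{\eps n}p^{-N/2}.
\]
The success probability is therefore at most $(1-\frac1p)(1-\frac12e^{-\eps n})+e^{\eps n}p^{-N/2}$. For this to reach $1-1/p$ we need $e^{2\eps n}\ge p^{N/2}/4$, so $n=\Omega(N/\eps)$.
\end{proof}

\end{document}
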